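# A short proof of strong NP-completeness for two special cases of the ship-to-shore problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Ship-to-shore problem; Computational complexity; Strong NP-completeness; Independent set

## Abstract

In the ship-to-shore problem, small ships and helicopters must bring resources to land as quickly as possible. Wagenvoort et al. (2025) showed that the problem is strongly NP-hard by proving two special cases strongly NP-complete. Both have one sea base, unit travel times, zero (un)loading times, and no fuel, priority or resource set restrictions. The first has one vehicle and one destination. In the second, the resources differ only in their destination. The published proof for the second case relies on the strong NP-completeness of 3-Partition, whose standard proof is a chain of four reductions. We derive both cases directly from Independent Set, assuming only the NP-completeness of Satisfiability. The number encodings behind 3-Partition are replaced by one observation: if the vertices of a graph are large consecutive integers and edge $\{u,v\}$ has weight $u^2v^2$, then the set of edges at a vertex is determined by its total weight.

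## 1. Introduction

When a coast cannot be supplied over land, goods and personnel can be ferried in from large ships. The smaller ships and helicopters that do this are called *connectors*. The ship-to-shore problem asks which trips they should make, and what they should carry, to finish as early as possible.

Wagenvoort et al. (2025) identify two separate reasons why this is hard. Choosing the loads is strongly NP-complete even for one connector and one destination. Dividing a fleet over the destinations is strongly NP-complete even for one commodity. The first result is immediate from Set Cover. The second is deeper, because all the structure of a hard instance has to be stored in capacities and demands of polynomial size. Their proof leaves this work to the strong NP-completeness of 3-Partition (Garey & Johnson, 1979).

Our contribution is a short proof that includes this work. Given a graph, we create one connector per vertex and one per edge, with capacities given by explicit formulas. Correctness follows from a comparison of totals and one congruence. The same graph also gives the first result. For that case we only specialise the argument of Wagenvoort et al. (2025), and we claim no novelty. The only result used without proof is that Satisfiability of formulas in conjunctive normal form is NP-complete (Cook, 1971).

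Section 2 defines the problem and Section 3 compares the proof with earlier work. Section 4 contains the proofs, and Section 5 concludes.

## 2. Problem definition

We use the model of Wagenvoort et al. (2025). Resources are moved from *sea bases* to *landing areas* by a set $\mathcal C$ of connectors. Each resource type has an origin, a destination and a demand, and $d$ denotes the vector of demands. For each connector $c$, the input lists a set $\mathcal L^c$ of *loadings*. A loading is a vector of quantities, one per resource type, that $c$ can take on one trip from a sea base to a landing area. The loadings used must add up to at least $d$. The *makespan* is the time of the last delivery, and the decision version asks whether it can be at most $N$. A problem is *strongly* NP-hard if it remains NP-hard when all its numbers are bounded by a polynomial in the input length.

The general model also has (un)loading times and spots, fuel limits, priority levels, and *resource sets*, which are groups of resources that must arrive together. We call an instance *basic* if it has one sea base, unit travel times between the sea base and the landing areas, zero (un)loading times, zero fuel consumption, one priority level and no resource sets. These are the restrictions common to Theorems 1 and 2 of Wagenvoort et al. (2025).

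We make two conventions explicit. Connectors start at the sea base at time 0, as in the original reductions, and (un)loading that takes no time does not block a spot. Our reductions do not depend on the second convention, since each location can be given one spot per connector.

In a basic instance, the $k$th delivery of a connector takes place at time $2k-1$ at the earliest, and all connectors can attain these times simultaneously. A basic instance is therefore a yes-instance if and only if there are integers $z_{cl}\ge 0$, counting the trips of connector $c$ with loading $l$, such that

$$
\sum_{l\in\mathcal L^c} z_{cl}\le \frac{N+1}{2}\quad (c\in\mathcal C),
\qquad
\sum_{c\in\mathcal C}\sum_{l\in\mathcal L^c} z_{cl}\,l\ \ge\ d. \tag{1}
$$

When the resource types differ only in their destination, there is one type per landing area. We then say that a connector has *capacity* $a$ if it has one loading for each landing area, consisting of $a$ units for that area. Allowing partial loads as well does not change the solvability of (1).

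## 3. Literature review

We first describe the existing proof, and then the work on number problems that is closest to ours.

### 3.1. The ship-to-shore problem

Wagenvoort et al. (2025) obtain their first special case by reading the subsets of a Set Cover instance as loadings. For the second, they read the numbers of a 3-Partition instance as capacities and set $N=1$, so that every connector makes at most one trip. We keep both interpretations.

Their step from 3-Partition is short, but the result it rests on is not. The proof in Garey and Johnson (1979) passes from Satisfiability through 3-Satisfiability, 3-Dimensional Matching and 4-Partition to 3-Partition. It uses truth-setting gadgets, a positional encoding with actual and dummy elements, and a further construction with pairing and filler elements. The complete proof for the second case thus has five reductions. Ours has two, and the first of these takes three sentences.

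### 3.2. Related problems

The closest argument we know is that of Sahu (2026) for Bin Filling, where bins must be filled exactly and items may be discarded. He reduces from 3-Dimensional Matching, with a small item for each element and a complementary large item for each triple. We use the same pattern of large and small items, and his theorem would also yield the second special case if a landing area were added for the discarded items. His proof needs the hardness of 3-Dimensional Matching, an inductive construction of weights that distinguishes all sets of at most three elements, and a counting argument showing that each bin has three small items. Lemma 1 below removes the need for all three. Its explicit weights distinguish the edge set at a vertex from every other edge set, of any size.

The other ingredients are also known. Representing each vertex and each edge by a number is the textbook reduction from Vertex Cover to Subset Sum (Cormen et al., 1990). That reduction spends a digit on every edge, so its numbers are exponentially large. A bin for unused items is a standard device, which appears for example in the reduction of Bringmann et al. (2026) from 3-Satisfiability to Bin Packing. Using squares to exclude unwanted additive relations goes back at least to Behrend (1946), and Jansen et al. (2013) use the related non-averaging sets to prove hardness of Bin Packing. We are not aware of an earlier use of the weights in Lemma 1.

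## 4. Computational complexity

Both reductions start from Independent Set. The input is a simple graph $G=(V,E)$ with $n$ vertices and a positive integer $K$, and one must decide whether $G$ has $K$ pairwise non-adjacent vertices.

For completeness, we recall why this is NP-hard (Karp, 1972, where it is stated for cliques). Given a formula with $K$ clauses, take a vertex for each occurrence of a literal, and join two occurrences if they lie in the same clause or negate each other. An independent set of size $K$ is a choice of one literal per clause with no two in contradiction. Such a choice exists exactly when the formula is satisfiable.

We assume that $E\neq\emptyset$ and $K<n$, as all other instances are trivial. The *star* $\delta(x)$ of a vertex $x$ is the set of edges containing $x$. A set of vertices is independent if and only if their stars are pairwise disjoint.

### 4.1. One connector and one landing area

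**Theorem 1** (Wagenvoort et al., 2025). *For basic instances with one connector, one landing area and multiple resource types, the decision version of the ship-to-shore problem is strongly NP-complete.*

**Proof.** A solution of (1) is a certificate of polynomial size, so the problem is in NP.

Given $(G,K)$, take a resource type with demand 1 for each edge. For each vertex $x$, take a loading with one unit of every type in $\delta(x)$. Let $N=2(n-K)-1$, which allows $n-K$ trips. All numbers are at most $2n$.

The loadings of a set $X\subseteq V$ meet the demand exactly when every edge has an endpoint in $X$, that is, when $V\setminus X$ is independent. Hence $n-K$ trips suffice if and only if $G$ has an independent set of size $K$. ■

### 4.2. Resources that differ only in their destination

In the second special case a loading can no longer list the edges of a star, so we identify the star by a single number. Name the vertices so that

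$$
V=\{n^6+1,\dots,n^6+n\},\qquad\text{and put}\qquad w(\{u,v\})=u^2v^2\quad\text{for }\{u,v\}\in E. \tag{2}
$$

For $F\subseteq E$, let $w(F)$ be the total weight of the edges in $F$.

**Lemma 1.** *With the weights (2), if $x\in V$ and $F\subseteq E$ satisfy $w(F)=w(\delta(x))$, then $F=\delta(x)$.*

**Proof.** Every edge in $\delta(x)$ has a weight divisible by $x$. Therefore

$$
r:=\sum_{\{u,v\}\in F}(u-x)^2(v-x)^2\ \equiv\ w(F)\ =\ w(\delta(x))\ \equiv\ 0 \pmod{x}.
$$

The sum has at most $n^2$ terms, each between $0$ and $n^4$, so $0\le r\le n^6<x$. Thus $r=0$ and every term vanishes, which means that every edge of $F$ contains $x$. So $F\subseteq\delta(x)$. As the weights are positive and the totals agree, $F=\delta(x)$. ■

**Theorem 2** (Wagenvoort et al., 2025). *For basic instances with multiple connectors in which the resource types differ only in their destination, the decision version of the ship-to-shore problem is strongly NP-complete.*

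**Proof.** Membership in NP again follows from (1).

Given $(G,K)$, use the weights (2) and let $W=w(E)>0$. Set $N=1$ and create:

- for each edge $e$, a connector of capacity $w(e)$;
- for each vertex $x$, a connector of capacity $3W-w(\delta(x))$, which is at least $2W$;
- $K$ *regular* landing areas, each with demand $3W$;
- one *spare* landing area with demand $3(n-K)W-W>0$.

Each weight is at most $(2n^6)^4$, so all numbers are $O(n^{27})$ and the construction takes polynomial time. Since every edge lies in two stars, the total capacity is $W+3nW-2W=(3n-1)W$. This equals the total demand.

Suppose that $G$ has an independent set of size $K$. Give each of its vertices $x$ its own regular area, and send there the connector of $x$ and those of the edges in $\delta(x)$. The stars are disjoint, so no connector is used twice, and each regular area receives exactly $3W$. Send all other connectors to the spare area. Because the totals agree, its demand is met too.

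Conversely, suppose that all demand is met by time 1. Each connector makes at most one trip and the totals agree, so the capacity sent to each area equals its demand exactly. A regular area receives at least one vertex connector, because all edge connectors together carry only $W$. It receives at most one, because two carry at least $4W$. Let $x$ be this vertex, and let $F$ be the set of edges whose connectors go to the same area. Then

$$
3W-w(\delta(x))+w(F)=3W,
$$

and Lemma 1 gives $F=\delta(x)$. No connector serves two areas, so the regular areas provide $K$ distinct vertices with pairwise disjoint stars. These vertices form an independent set. ■

The general problem contains both special cases, so either theorem gives the following.

**Corollary 1** (Wagenvoort et al., 2025). *Minimising the makespan in the ship-to-shore problem is strongly NP-hard.*

## 5. Conclusion

We have proved both complexity theorems of Wagenvoort et al. (2025), under their original restrictions, from the NP-completeness of Satisfiability alone. In both reductions a vertex is represented by its star: as a loading in the first case, and as a total weight in the second. The passage from a combinatorial structure to polynomially bounded numbers, previously supplied by 3-Partition, now rests on the congruence in Lemma 1.

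The instances obtained from 3-Partition also have equal demands, and their solutions use three connectors per landing area. Neither property is part of Theorem 2, and our construction does not provide them. We have also made no attempt to minimise the exponent in the bound on the capacities.
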